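# Logarithmic High-Probability Regret for Online Convex Optimization with Finite-Variance Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online convex optimization with $\alpha$-strongly convex, $G$-Lipschitz losses on a domain of diameter $D$, observed through noisy gradients. For sub-Gaussian noise and an oblivious adversary, Zhang, Zhang and Mo recently proved a high-probability regret bound with deviation term $\sigma D\sqrt{T\log(1/\delta)}$. We assume only that the conditional noise covariance has operator norm at most $\sigma^2$ and trace at most $\tau^2$, and we allow an adaptive adversary. Gradient descent with a new online filter then has regret
$$O\Big(\frac{G^2+\tau^2}{\alpha}\log T+\Big(\frac{\sigma^2}{\alpha}+GD\Big)\log\frac1\delta\Big)$$
with probability $1-\delta$. The coefficient $GD$ disappears for sub-Gaussian noise. Under finite variance it decays like $GD/\log(1/\sigma)$ as $\sigma\to0$, and we prove that it cannot decay faster. A variant of the algorithm needs no knowledge of the noise level. As applications we obtain regret $O(d\log T+\log(1/\delta))$ under two-point bandit feedback, and an efficient one-pass method with the optimal statistical rate for heavy-tailed strongly convex optimization.

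## 1 Introduction

In online convex optimization (OCO), a learner picks points in a convex set and competes with the best fixed point in hindsight. With exact gradients of $\alpha$-strongly convex, $G$-Lipschitz losses, the optimal regret after $T$ rounds is of order $(G^2/\alpha)\log T$ [2, 3]. With noisy gradients the regret $R_T$ is random, and one wants to control its upper tail.

Zhang, Zhang and Mo [1] study this question for $\sigma$-sub-Gaussian noise in $\mathbb R^d$ and an oblivious adversary. Their main theorem gives, with probability $1-\delta$,
$$R_T\le \frac{\big(G+\sigma\sqrt{2d\log(4dT/\delta)}\big)^2}{2\alpha}\log(eT)+\sigma D\sqrt{2T\log(2/\delta)} .\tag{1}$$
For light tails and a fixed comparator, a known argument removes the $\sqrt T$ term: enlarge the step size and absorb the variance of the noise martingale into the curvature [4, 5, 6]. Against an adaptive adversary, the comparator is random, and a union bound over comparators costs a factor of the dimension.

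Heavy tails are a more serious obstacle. Under finite variance, logarithmic regret is known in expectation [7], but to our knowledge not with a logarithmic dependence on $1/\delta$. The standard analysis of clipping does not give it. A threshold $M$ costs about $T/M^2$ in bias and $M\log(1/\delta)$ in deviation, and these balance at $T^{1/3}$. Offline analyses do better because the iterates approach the minimizer. An adversary can keep the iterates far from the eventual comparator until late in the game.

We replace clipping by a test that depends on the whole history. A gradient is discarded when it would use too much of a quadratic budget, which is maintained for all comparators at once. Our contributions are the following.

- **Logarithmic regret under finite variance (Theorem 1).** The bound is additive in $\log T$ and $\log(1/\delta)$, has no explicit dimension dependence, and holds against adaptive adversaries. The algorithm needs neither $T$ nor $\delta$. Under the assumptions of [1], the bound is at most a constant times the first term of (1).
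- **Lower bounds (Theorem 2).** For large horizons, Theorem 1 is minimax optimal for sub-Gaussian noise and for the usual bounded-variance model. The second model has a strictly larger confidence cost when the noise is small.
- **Unknown noise level (Theorem 3).** Given $T$ and $\delta$, the bound in the abstract is attainable without knowing $\sigma$ or $\tau$.
- **Applications (Corollaries 1–3).** We remove a factor $d$ from the two-point bandit bound of [6]. For strongly convex objectives on compact domains, we attain efficiently the statistical rate that [12] obtains with unrestricted computation.

## 2 Related Work

### 2.1 High-probability regret bounds and concentration techniques

The use of curvature to absorb martingale variance goes back at least to Kakade and Tewari [4]; see also [5]. Ye [6] applies it to the two-point feedback model of [25]. Omitting the factor $G^2/\alpha$, the resulting regret is $O(d\log T+d\log(1/\delta))$ for a fixed comparator and $O(d^2\log T+d\log(1/\delta))$ for the best comparator in hindsight.

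### 2.2 Heavy-tailed gradients

For convex losses and a finite $p$-th moment, J. Zhang and Cutkosky [8] obtain high-probability regret $\tilde O(T^{1/p})$. For strongly convex losses, Liu [7] bounds the expected regret of gradient descent by $O(\log T)$ when $p=2$ and by $O(T^{2-p})$ when $p<2$. Aggarwal [9] shows, for convex losses, that an unconditional moment bound forces polynomial dependence on $1/\delta$. Our moment bounds are conditional, as in [1].

In offline optimization, Das et al. [10] and Liu [11] analyze clipping in terms of both $\sigma$ and $\tau$. At $p=2$ their confidence coefficient is $\sigma\tau$. H. Zhang et al. [12] reach the optimal coefficient $\sigma^2$, familiar from mean estimation [13], and its analogue for $p<2$. Their learner uses Gaussian mixtures that can be exponentially large, and they ask for an efficient method. They exploit curvature through restarts around a fixed minimizer, which does not give adversarial regret bounds.

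### 2.3 Filtering and barrier methods

Our proofs draw on several existing ideas. Removing a few samples to control the empirical covariance is the basis of robust mean estimation [14]. Matrix barriers come from spectral sparsification [15] and have been used for covariance estimation [16] and online row sampling [17]. Van Erven et al. [18] skip rounds with large gradient norms in OCO.

We also use auxiliary iterates as in [19], a quadratically corrected linear loss as in [20], truncation inside an exponential moment in the spirit of [21], and a comparison of scales in the style of Lepski [22]. The new ingredients are the comparator-uniform filter and the two pathwise estimates for it, Lemmas 1 and 2.

## 3 Problem Setup

### 3.1 The Protocol

The domain $\mathcal K\subset\mathbb R^d$ is compact and convex, with diameter $D>0$. In round $t$ the learner plays $x_t\in\mathcal K$, the adversary chooses $f_t$, and the learner observes only
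$$g_t=\mu_t+\xi_t,\qquad \mu_t=\nabla f_t(x_t).$$
Here $\nabla f_t$ may be a subgradient. There is a filtration $(\mathcal F_t)$ for which $x_t,f_t,\mu_t$ are $\mathcal F_{t-1}$-measurable and $g_t$ is $\mathcal F_t$-measurable. Thus $f_t$ may depend on the past and on $x_t$. We write $\mathbb E_{t-1}$ for expectation given $\mathcal F_{t-1}$.

### 3.2 Performance Metrics

The regret is
$$R_T=\max_{u\in\mathcal K}\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big).$$
The *minimax quantile* of a class of environments is the infimum of all $B$ for which some learner, possibly randomized, has $\mathbb P(R_T>B)\le\delta$ throughout the class.

We write $L=\log(2/\delta)$ and $\|v\|_A^2=v^\top Av$. The letters $c,C$ denote positive absolute constants, which we have not optimized.

### 3.3 Assumptions

**Assumption 1 (Strong convexity).** For all $x,y\in\mathcal K$, $f_t(y)\ge f_t(x)+\langle\nabla f_t(x),y-x\rangle+\frac\alpha2\|y-x\|^2$.

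**Assumption 2 (Bounded gradients).** $\|\nabla f_t(x)\|\le G$ on $\mathcal K$.

Together these imply $\alpha D\le2G$.

**Assumption 3 (Finite variance).** $\mathbb E_{t-1}\xi_t=0$, $\mathbb E_{t-1}\|\xi_t\|^2\le\tau^2$, and $\mathbb E_{t-1}\langle\xi_t,v\rangle^2\le\sigma^2\|v\|^2$ for all $v$.

We take $0<\sigma\le\tau\le\sqrt d\,\sigma$. The usual bounded-variance model is the case $\tau=\sigma$.

**Assumption 4 (Sub-Gaussian noise).** $\mathbb E_{t-1}e^{\langle\xi_t,v\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$.

This is the noise condition of [1]. It implies Assumption 3 with $\tau^2=d\sigma^2$, and we use it only where stated.

## 4 Main Results

Each theorem is followed by a discussion and a proof sketch. Full proofs are in Appendices A–E.

### 4.1 High-Probability Regret under Finite Variance

**Filtered gradient descent.** The algorithm has one parameter $b\ge GD$. Put $\rho=\alpha b$. Start from any $x_1\in\mathcal K$ and the $(d+1)\times(d+1)$ matrix $H_0=\operatorname{diag}(0,\dots,0,b^2)$. In round $t$, let $B_t=[\,I_d,\,-x_t\,]$ and do the following.

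1. Add budget: $\bar H_t=H_{t-1}+\rho B_t^\top B_t$ and $P_t=\rho B_t\bar H_t^{-1}B_t^\top$.
2. Remove the part of $g_t$ that a true gradient could explain:
$$m_t=\arg\min_{\|m\|\le G}\|g_t-m\|_{P_t},\qquad h_t=g_t-m_t.$$
3. Set $a_t=1$ if $\|h_t\|^2_{P_t}\le\rho/2$, and $a_t=0$ otherwise. Update $H_t=\bar H_t-a_tB_t^\top h_th_t^\top B_t$.
4. Move to $x_{t+1}=\Pi_{\mathcal K}\big(x_t-\frac{2}{\alpha t}a_tg_t\big)$.

We call steps 1–3 *the filter*. The algorithm stores $O(d^2)$ numbers. A round requires a matrix inversion, an eigendecomposition with a scalar root search for step 2, and a projection.

**Theorem 1 (Logarithmic high-probability regret).** Let Assumptions 1–2 hold, take $b=\max\{GD,\,512\sigma^2/\alpha\}$, and fix any $\delta\in(0,1)$.

(a) Under Assumption 3, for each $K\in[1,\alpha b/(512\sigma^2)]$, with probability at least $1-\delta$, for all $T\ge1$,
$$R_T\le\frac{34G^2+64K\tau^2}{\alpha}\log(eT)+b+\frac{22\,bL}{\log(eK)} .$$
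A suitable choice of $K$ gives
$$R_T\le C\left[\frac{G^2+\tau^2}{\alpha}\log(eT)+\frac{\sigma^2}{\alpha}L+\frac{GD\,L}{\log\big(e+\min\{\alpha GD/\sigma^2,\;G^2/\tau^2\}\big)}\right].\tag{2}$$

(b) Under Assumption 4, with probability at least $1-\delta$, for all $T\ge1$,
$$R_T\le\frac{34G^2+64d\sigma^2}{\alpha}\log(eT)+b+\frac{160\sigma^2}{\alpha}L .\tag{3}$$

The parameter $K$ appears only in the analysis, so one algorithm satisfies all these bounds. Compared with (1), both the $\sqrt T$ term and the product $d\log T\log(T/\delta)$ are gone. Part (a) achieves this without any tail assumption beyond the variance.

**Proof sketch** (see Appendix B). The filter keeps $H_t$ positive definite, which gives
$$\sum_t a_t\langle h_t,u-x_t\rangle^2\le\rho\sum_t\|u-x_t\|^2+b^2\qquad\text{for every }u.$$
Curvature can therefore pay for a quadratic correction to each accepted noise term. The corrected terms are bounded above by $O(b)$, and their supremum over $u$ reduces to a scalar process with bounded increments.

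Each rejection costs $O(b)$, so it remains to count rejections. Their conditional probability is at most a constant times $\tau^2/(\rho t)+(\sigma^2/\rho)\operatorname{tr}(P_t-I/t)$. A log-determinant calculation bounds the sum of these traces by the filter's own accumulated score, plus a logarithmic term. The resulting inequality can be solved for the score because $\sigma^2/\rho$ is small.

### 4.2 Information-Theoretic Lower Bounds

Let $Q_{\rm var}$ be the minimax quantile under Assumptions 1–3. Let $Q_{\rm sg}$ be the minimax quantile under Assumptions 1, 2 and 4, in which case we put $\tau^2=d\sigma^2$.

**Theorem 2 (Minimax lower bounds).** Let $\mathcal K$ be a Euclidean ball of diameter $D$, and put $\chi=(G^2+\tau^2)/(\alpha D)^2$. If $G\ge2\alpha D$, $\delta\le1/10$ and $T\ge C\chi(\chi+L)$, then
$$Q_{\rm sg}\ge c\left[\frac{G^2+d\sigma^2}{\alpha}\log T+\frac{\sigma^2}{\alpha}L\right],$$
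$$Q_{\rm var}\ge c\left[\frac{G^2+\tau^2}{\alpha}\log T+\frac{\sigma^2}{\alpha}L+\frac{GD\,L}{\log(e+\alpha GD/\sigma^2)}\right].$$
Both bounds hold already for oblivious adversaries.

In this range (3) is optimal up to a constant. So is (2), provided at least one of the following holds:
$$\tau=\sigma,\qquad \delta\ge1/T,\qquad \sigma^2\ge\alpha GD,\qquad \tau^2\le G\sigma .$$
In all remaining cases the gap is at most a factor $O(\log(e\tau^2/\sigma^2))$. These comparisons use only $\alpha D\le2G$.

A confidence cost proportional to a power of $\sigma$ is therefore impossible under finite variance. As $\sigma\to0$, the optimal coefficient of $L$ is of order $GD/\log(1/\sigma)$.

The theorem also bears on the comparison of feedback models in [1, Corollary 2]. Even with Gaussian gradient noise, the minimax quantile grows linearly in $L$. The square root in (1) is possible because it is multiplied by $\sqrt T$, so linear growth in $L$ is not specific to bandit feedback.

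**Proof sketch** (see Appendix C). The $\log T$ terms follow from a local Fano bound in each round; compare [3, 23]. The term $\sigma^2L/\alpha$ comes from a Gaussian two-point test. For the last term, the learner sees occasional gradient spikes of size about $G$. In one environment they are noise and occur at rate about $\sigma^2/G^2$. In the other they are real and occur at rate about $\alpha D/G$, which moves the optimum by $D/2$. Telling these apart with confidence $1-\delta$ takes about $L/\log(\alpha GD/\sigma^2)$ spikes, and the wait for each costs about $GD$.

### 4.3 Adaptation to an Unknown Noise Level

Theorem 1 needs the value of $\sigma$ only if $512\sigma^2>\alpha GD$. Even then, it can be avoided by running several filters side by side.

**Theorem 3 (Unknown noise level).** There is an algorithm with inputs $\mathcal K,\alpha,G,T,\delta$, using $O(\log(eT))$ filters, such that under Assumptions 1–3, with probability at least $1-\delta$,
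$$R_T\le C\left[\frac{G^2+\tau^2}{\alpha}\log(eT)+\Big(\frac{\sigma^2}{\alpha}+GD\Big)L\right].$$

**Proof sketch** (see Appendix D). Run filters with $b_j=4^jGD$ on one sequence of iterates, and move to a larger budget when the current filter's score becomes too large. While both are available, neighboring filters disagree in only $O(\log(T/\delta))$ rounds. Each such round is accepted by one of them, so its cost is controlled by that filter's quadratic inequality. These costs form a geometric series.

### 4.4 Corollaries

The proofs are in Appendix E. Under two-point feedback, the learner plays two points $y_t^\pm\in\mathcal K$ and sees only their losses. The adversary chooses $f_t$ before the learner's randomization in round $t$.

**Corollary 1 (Two-point bandit feedback).** Let Assumptions 1–2 hold, let $\mathcal K$ have nonempty interior, and let $T\ge2$. There is an algorithm such that, for each $\delta$, with probability at least $1-\delta$,
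$$\sum_{t=1}^T\frac{f_t(y_t^+)+f_t(y_t^-)}2-\min_{u\in\mathcal K}\sum_{t=1}^Tf_t(u)\le\frac{CG^2}{\alpha}\big(d\log(eT)+L\big).$$

Both terms improve the hindsight bound of [6] by a factor $d$.

For $p\in(1,2]$, the *$p$-moment condition* is
$$\mathbb E_{t-1}\xi_t=0,\qquad\mathbb E_{t-1}\|\xi_t\|^p\le\tau^p,\qquad\mathbb E_{t-1}|\langle\xi_t,v\rangle|^p\le\sigma^p\|v\|^p\ \text{ for all }v,$$
with $0<\sigma\le\tau$. In the next two results, all parameters are known to the learner.

**Corollary 2 (Infinite variance).** Let Assumptions 1–2 and the $p$-moment condition hold, and put $k=(\tau^2/\sigma^2)\log(eT)+L$. For a suitable $b$, with probability at least $1-\delta$,
$$R_T\le C\Big[\frac{G^2}{\alpha}\log(eT)+GDk+\frac{\sigma^2}{\alpha}T^{2/p-1}k^{2-2/p}\Big].$$

For $p<2$, the exponent $(2-p)/p$ is smaller than the exponent $2-p$ in [7].

**Corollary 3 (Online-to-batch conversion).** Under the assumptions of Corollary 2, suppose $f_t=F$ for all $t$, and now put $k=\tau^2/\sigma^2+L$. Weighted filtered gradient descent with restarts uses at most $T$ gradients and returns $\hat x$ such that, with probability at least $1-\delta$,
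$$F(\hat x)-\min_{\mathcal K}F\le\frac C\alpha\Big[\frac{G^2}{T}+\frac{G^2k^2}{T^2}+\sigma^2\Big(\frac kT\Big)^{2-2/p}\Big].$$

The last term is the minimax statistical rate of [11, 12]. Here it is attained in one pass with $O(d^2)$ memory, given projections onto intersections of $\mathcal K$ with balls. The result of [12] is more general in other respects: it covers composite objectives and unbounded domains, and its middle term has $L$ in place of $k$.

## 5 Conclusion

A bound on the conditional variance suffices for regret that is additive in $\log T$ and $\log(1/\delta)$, even against an adaptive adversary. Relative to Gaussian noise, the price is one additional confidence term, and such a term is necessary.

Three questions remain open. The first is the logarithmic gap between (2) and Theorem 2 outside the four regimes of Section 4.2. The second is the minimax quantile for short horizons. The third is whether the same guarantees are possible with $O(d)$ work per round.

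## Appendix A. Auxiliary Lemmas

### A.1 Notation and Ville's Inequality

Corollary 3 needs weights, so we allow deterministic $w_t\in(0,1]$. All other results use $w_t=1$. Put
$$W_t=\sum_{s\le t}w_s,\qquad\pi_t=\frac{w_t}{W_t},\qquad\Lambda_T=\sum_{t\le T}w_t\pi_t,\qquad V_T(u)=\sum_{t\le T}w_t\|u-x_t\|^2 .$$
For unit weights, $\Lambda_T\le\log(eT)$.

With $H_0$, $B_t$, $m_t$ and $h_t$ defined as in Section 4.1, the weighted filter is
$$\bar H_t=H_{t-1}+\rho w_tB_t^\top B_t,\qquad P_t=\rho w_tB_t\bar H_t^{-1}B_t^\top,\qquad q_t=\frac{w_t}{\rho}\|h_t\|_{P_t}^2,$$
$$a_t=\mathbf 1\{q_t\le1/2\},\qquad H_t=\bar H_t-a_tw_t^2B_t^\top h_th_t^\top B_t .$$
The weighted update is $x_{t+1}=\Pi_{\mathcal K}(x_t-2\pi_ta_tg_t/\alpha)$. Define the score $X_t$, its sum $S_T$, and two further quantities by
$$X_t=\min\{2q_t,1\},\qquad S_T=\sum_{t\le T}X_t,$$
$$\Delta_t=\operatorname{tr}(P_t-\pi_tI),\qquad\Xi_T=\log\Big(1+\frac\alpha b\min_{u\in\mathbb R^d}V_T(u)\Big).$$
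A rejected round has $X_t=1$, so there are at most $S_T$ rejections. The matrix $P_t$ is predictable, meaning $\mathcal F_{t-1}$-measurable.

Throughout, $b\ge GD$ and $\rho=\alpha b$. Only Lemma 3 uses the update rule. The other lemmas hold for any predictable sequence $x_t\in\mathcal K$.

We use Ville's inequality for nonnegative supermartingales in the following form, valid for any $L>0$.

**(V)** If $U_t$ is adapted, $c_t$ is predictable and $\mathbb E_{t-1}e^{U_t}\le e^{c_t}$, then with probability at least $1-e^{-L}$, for all $T$, $\sum_{t\le T}U_t\le\sum_{t\le T}c_t+L$.

### A.2 Deterministic Properties of the Filter

**Lemma 1.** The filter is well defined, and the following hold on every sample path.

(a) $\sum_{t\le T}a_tw_t^2\langle h_t,u-x_t\rangle^2\le\rho V_T(u)+b^2$ for all $u\in\mathbb R^d$.

(b) $\pi_tI\preceq P_t\preceq I$, and
$$\frac{a_tw_t\pi_t\|h_t\|^2}{\alpha}\le \frac{bX_t}2,\qquad X_t\le\frac{2w_t}{\rho}\|\xi_t\|_{P_t}^2 .$$

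(c) $\sum_{t\le T}\Delta_t\le S_T+\Xi_T$.

*Proof.* The quadratic form of $\bar H_1$ at $(u,y)$ is $b^2y^2+\rho w_1\|u-yx_1\|^2$, so $\bar H_1\succ0$. Suppose $\bar H_t\succ0$, and let $z_t=w_tB_t^\top h_t$. Then $z_t^\top\bar H_t^{-1}z_t=q_t$, so
$$H_t\succeq(1-a_tq_t)\bar H_t\succ0,\qquad\det H_t=(1-a_tq_t)\det\bar H_t\ge e^{-X_t}\det\bar H_t .\tag{4}$$
Here we used $1-q\ge e^{-2q}$ on $[0,1/2]$. By induction, $\bar H_t$ and $H_t$ are positive definite for all $t\ge1$. Evaluating the form of $H_T$ at $(u,1)$ proves (a).

Since $\bar H_t\succeq\rho w_tB_t^\top B_t$, we have $P_t\preceq I$. Let $N_t=H_0+\rho\sum_{s\le t}w_sB_s^\top B_s$, so that $H_t\preceq\bar H_t\preceq N_t$. Restricting to $z=(v,0)$ gives
$$h^\top B_t\bar H_t^{-1}B_t^\top h=\max_z\{2\langle h,B_tz\rangle-z^\top\bar H_tz\}\ge\max_v\{2\langle h,v\rangle-\rho W_t\|v\|^2\}=\frac{\|h\|^2}{\rho W_t}.$$
Thus $P_t\succeq\pi_tI$. The first displayed inequality in (b) follows because $X_t=2q_t$ on accepted rounds. The second holds because $\mu_t$ is feasible in the minimization defining $m_t$.

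For (c), note that $\pi_1=1$, so $\Delta_1=0$. For $t\ge2$, Sylvester's determinant identity gives $\det H_{t-1}=\det\bar H_t\cdot\det(I-P_t)$. Every eigenvalue $\lambda$ of $P_t$ therefore lies in $[\pi_t,1)$, and satisfies
$$-\log(1-\lambda)\ge-\log(1-\pi_t)+(\lambda-\pi_t).$$
Since $1-\pi_t=W_{t-1}/W_t$, summing over eigenvalues gives
$$\log\det\bar H_t-\log\det H_{t-1}\ge d\log(W_t/W_{t-1})+\Delta_t .$$
Combine this with (4) and sum over $t$:
$$\log\det N_T\ge\log\det H_T\ge\log\det\bar H_1+d\log(W_T/w_1)+\sum_{t\le T}\Delta_t-S_T .$$
By the Schur complement formula, $\det N_T=(\rho W_T)^d\big(b^2+\rho\min_uV_T(u)\big)$ and $\det\bar H_1=(\rho w_1)^db^2$. The terms involving $d$ cancel, leaving (c). ∎

### A.3 Uniform Control of the Gradient Error

Let $\operatorname{cl}(y)$ be the projection of $y\in\mathbb R$ onto $[-6b,6b]$.

**Lemma 2.** There is a predictable sequence $v_t$, with $\|v_t\|\le D$, such that the following holds. Put
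$$Y_t=w_t\langle\xi_t,v_t\rangle,\qquad M_T=\sum_{t\le T}\Big(\operatorname{cl}(Y_t)-\frac\alpha{16}w_t\|v_t\|^2\Big).$$
Then on every sample path, for all $T$ and all $u\in\mathcal K$,
$$\sum_{t\le T}w_t\langle\mu_t-a_tg_t,x_t-u\rangle\le\frac\alpha8V_T(u)+\frac{32G^2}{\alpha}\Lambda_T+7bS_T+b+M_T .$$

*Proof.* Define the concave functions
$$\phi_t(u)=a_t\Big[w_t\langle\xi_t,u-x_t\rangle-\frac{w_t^2}{16b}\langle h_t,u-x_t\rangle^2\Big].$$
We have $\xi_t=h_t+(m_t-\mu_t)$, $\|m_t-\mu_t\|\le2G$, and $y-y^2/(16b)\le4b$ for all $y$. Hence $\phi_t\le6b$ on $\mathcal K$. Put $\Psi_0=0$ and
$$\Psi_t=\max_{u\in\mathcal K}\Big\{\sum_{s\le t}\phi_s(u)-\frac\alpha{16}V_t(u)\Big\}.$$

In the sum to be bounded, a rejected round contributes at most $GD\le bX_t$. An accepted round contributes $w_t\langle\xi_t,u-x_t\rangle$. By Lemma 1(a), the sum is at most
$$bS_T+\sum_{t\le T}\phi_t(u)+\frac\alpha{16}V_T(u)+\frac b{16}\le bS_T+\Psi_T+\frac\alpha8V_T(u)+b .\tag{5}$$

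To bound $\Psi_T$, let $u_t$ be the unique maximizer over $\mathcal K$ of $\Gamma_t=\sum_{s<t}\phi_s-\frac\alpha{16}V_t$, and set $v_t=u_t-x_t$. This vector is predictable. Strong concavity and the definition of $\Psi_{t-1}$ give, for $u\in\mathcal K$,
$$\Gamma_t(u)\le\Gamma_t(u_t)-\frac{\alpha W_t}{16}\|u-u_t\|^2,\qquad\Gamma_t(u_t)\le\Psi_{t-1}-\frac\alpha{16}w_t\|v_t\|^2 .$$
Therefore
$$\Psi_t-\Psi_{t-1}\le I_t-\frac\alpha{16}w_t\|v_t\|^2,\qquad I_t:=\max_{u\in\mathcal K}\Big\{\phi_t(u)-\frac{\alpha W_t}{16}\|u-u_t\|^2\Big\}.$$

If $a_t=0$, then $I_t=0\le\operatorname{cl}(Y_t)+6bX_t$.

If $a_t=1$, then $I_t\le6b$. Dropping the quadratic part of $\phi_t$ and maximizing over $\mathbb R^d$ also gives $I_t\le Y_t+Z_t$, where by Lemma 1(b)
$$Z_t:=\frac{4w_t\pi_t}{\alpha}\|\xi_t\|^2\le\frac{4w_t\pi_t}{\alpha}\big(8G^2+2\|h_t\|^2\big)\le\frac{32G^2}{\alpha}w_t\pi_t+4bX_t .$$
Since $Z_t\ge0$, we get $I_t\le\min\{6b,Y_t\}+Z_t\le\operatorname{cl}(Y_t)+Z_t$.

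Summing over both cases, $\Psi_T\le M_T+6bS_T+32G^2\Lambda_T/\alpha$. Substitute this in (5). ∎

### A.4 Pathwise Regret Decomposition

**Lemma 3.** Under Assumptions 1–2, weighted filtered gradient descent satisfies
$$R_T^w:=\max_{u\in\mathcal K}\sum_{t\le T}w_t\big(f_t(x_t)-f_t(u)\big)\le\frac{34G^2}{\alpha}\Lambda_T+b+8b\Big(S_T-\frac{\Xi_T}{64}\Big)+M_T .$$

*Proof.* Projection is nonexpansive, so
$$w_ta_t\langle g_t,x_t-u\rangle\le\frac{\alpha W_t}{4}\big(\|x_t-u\|^2-\|x_{t+1}-u\|^2\big)+\frac{a_tw_t\pi_t}{\alpha}\|g_t\|^2 .$$
Sum over $t$, using $\|g_t\|^2\le2G^2+2\|h_t\|^2$ and Lemma 1(b):
$$\sum_{t\le T}w_ta_t\langle g_t,x_t-u\rangle\le\frac\alpha4V_T(u)+\frac{2G^2}{\alpha}\Lambda_T+\sum_{t\le T}bX_t .\tag{6}$$
By Assumption 1, the weighted regret against $u$ is at most $\sum_tw_t\langle\mu_t,x_t-u\rangle-\frac\alpha2V_T(u)$. Add (6) to Lemma 2. The remaining multiple of $V_T(u)$ is $-\frac\alpha8V_T(u)$, which is at most $-\frac b8\Xi_T$. ∎

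### A.5 Concentration

**Lemma 4.** Let $K\ge1$ and suppose $\mathbb E_{t-1}X_t\le\Delta_t/(256K)+r_t$ for deterministic $r_t\ge0$. For any $L>0$, with probability at least $1-e^{-L}$, for all $T$,
$$S_T\le\frac{\Xi_T}{64}+4K\sum_{t\le T}r_t+\frac{2L}{\log(eK)} .$$

*Proof.* Put $s=\log(eK)\ge1$. Since $(1-e^{-s})/s$ is decreasing, $(e^s-1)/s\le(e-1)K\le2K$. As $X_t\in[0,1]$,
$$\mathbb E_{t-1}e^{sX_t}\le1+(e^s-1)\mathbb E_{t-1}X_t\le\exp(2Ks\,\mathbb E_{t-1}X_t).$$
By (V) and Lemma 1(c),
$$S_T\le\frac{S_T+\Xi_T}{128}+2K\sum_{t\le T}r_t+\frac Ls .$$
Solve for $S_T$. ∎

**Lemma 5.** Let Assumption 3 hold, with $K\ge1$ and $\rho\ge512K\sigma^2$. For any $L>0$, each of the following holds for all $T$ with probability at least $1-e^{-L}$:
$$S_T\le\frac{\Xi_T}{64}+\frac{8K\tau^2\Lambda_T}{\rho}+\frac{2L}{\log(eK)},\qquad M_T\le\frac{6bL}{\log(eK)} .$$

*Proof.* The matrix $P_t-\pi_tI$ is predictable and positive semidefinite, so $\mathbb E_{t-1}\|\xi_t\|_{P_t}^2\le\pi_t\tau^2+\sigma^2\Delta_t$. By Lemma 1(b), Lemma 4 applies with $r_t=2\tau^2w_t\pi_t/\rho$. This proves the first bound.

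For the second, put $\nu_t=\sigma^2w_t\|v_t\|^2$, so that $\mathbb E_{t-1}Y_t^2\le\nu_t$. Since $\mathbb E_{t-1}Y_t=0$ and $|\operatorname{cl}(y)-y|\le y^2/(24b)$,
$$\mathbb E_{t-1}\operatorname{cl}(Y_t)\le\nu_t/(24b).\tag{7}$$
Let $s=\log(eK)$ and $\lambda=s/(6b)$. The function $(e^z-1-z)/z^2$ is increasing, so $e^z\le1+z+2Kz^2/s$ for $z\le s$. Hence
$$\log\mathbb E_{t-1}e^{\lambda\operatorname{cl}(Y_t)}\le\lambda\nu_t\Big(\frac1{24b}+\frac K{3b}\Big)\le\lambda\frac\alpha{16}w_t\|v_t\|^2 .$$
Now (V) gives $M_T\le L/\lambda$. ∎

## Appendix B. Proof of Theorem 1

**Part (a).** With $L=\log(2/\delta)$, both bounds of Lemma 5 hold with probability at least $1-\delta$. Substituting them in Lemma 3 gives the first inequality. For (2), take
$$K=\max\Big\{1,\ \min\Big\{\frac{\alpha GD}{512\sigma^2},\frac{G^2}{\tau^2}\Big\}\Big\}.$$
This choice is admissible and satisfies $K\tau^2\le G^2+\tau^2$. It also satisfies $\log(eK)\ge c\log(e+\min\{\alpha GD/\sigma^2,G^2/\tau^2\})$. Finally, $b\le GD+512\sigma^2/\alpha\le C(G^2+\tau^2)/\alpha$.

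**Part (b).** Let $A_t=w_tP_t\preceq I$, and let $\gamma$ be an independent standard Gaussian vector. By Assumption 4,
$$\mathbb E_{t-1}\exp\frac{\|\xi_t\|_{A_t}^2}{4\sigma^2}=\mathbb E_\gamma\mathbb E_{t-1}\exp\frac{\langle\xi_t,A_t^{1/2}\gamma\rangle}{\sqrt2\,\sigma}\le\det(I-A_t/2)^{-1/2}\le e^{\operatorname{tr}(A_t)/2}.$$
By (V) and Lemma 1(b), with probability at least $1-\delta/2$, for all $T$,
$$S_T\le\frac{4\sigma^2}{\rho}\Big(d\Lambda_T+\sum_{t\le T}\Delta_t\Big)+\frac{8\sigma^2L}{\rho}.$$
Since $4\sigma^2/\rho\le1/128$, Lemma 1(c) gives
$$S_T-\frac{\Xi_T}{64}\le\frac{8d\sigma^2\Lambda_T+16\sigma^2L}{\rho}.$$

For $M_T$, use $e^z\le z+2\cosh z-1$, the bound $|\operatorname{cl}(y)|\le|y|$, and (7). For $\lambda>0$ they give
$$\mathbb E_{t-1}e^{\lambda\operatorname{cl}(Y_t)}\le\frac{\lambda\nu_t}{24b}+2e^{\lambda^2\nu_t/2}-1\le\exp\Big(\frac{\lambda\nu_t}{24b}+\lambda^2\nu_t\Big).$$
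With $\lambda=\alpha/(32\sigma^2)$, the exponent is at most $\lambda\alpha w_t\|v_t\|^2/16$. By (V), $M_T\le32\sigma^2L/\alpha$ for all $T$ with probability at least $1-\delta/2$. Substituting both estimates in Lemma 3 proves (3). ∎

## Appendix C. Proof of Theorem 2

Center $\mathcal K$ at the origin, fix a learner, and let $e_1$ be the first coordinate vector. We use two standard inequalities, valid for any event $A$. The first follows from data processing, and the second is the Bretagnolle–Huber inequality:
$$\mathrm{KL}(P\|P')\ge P(A)\log\frac1{P'(A)}-\log2,\qquad P(A)+P'(A^c)\ge\tfrac12e^{-\mathrm{KL}(P\|P')}.\tag{8}$$
For $\delta\le1/10$ we have $\frac14e^{-L/4}>\delta$.

**Two types of environment.** Put $a=G/(2\alpha)\ge D$. Let $z_1,z_2,\dots$ be i.i.d. with mean $\theta\in\mathcal K$. In both types the learner observes $g_t=\alpha(x_t-z_t)$, which is equivalent to observing $z_t$.

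*Type I.* Here $f_t(x)=\frac\alpha2\|x-\theta\|^2$ and $\xi_t=\alpha(\theta-z_t)$. The regret is $R_T=\frac\alpha2\sum_t\|x_t-\theta\|^2$.

*Type II.* Here $z_t\in[-a,a]e_1$, $f_t(x)=\frac\alpha2\|x-z_t\|^2$ and $\xi_t=0$. Comparing with $\theta$,
$$R_T\ge\frac\alpha2\sum_t\|x_t-\theta\|^2-\alpha\sum_t\langle x_t-\theta,z_t-\theta\rangle .$$
Apply Hoeffding's lemma and (V), in the learner's filtration, to $U_t=\langle x_t-\theta,z_t-\theta\rangle/(2a^2)$. With probability at least $7/8$,
$$R_T\ge\frac\alpha4\sum_t\|x_t-\theta\|^2-5\alpha a^2 .\tag{9}$$

Both types are oblivious and satisfy Assumptions 1–2.

**Step 1: the $\log T$ terms.** We use a local version of the continuum Fano method [27]. Draw $\theta$ uniformly from the centered cube of side $D/\sqrt m$ in the first $m$ coordinates, which lies in $\mathcal K$. Suppose the laws of $z_t$ satisfy $\mathrm{KL}(P_\theta\|P_{\theta'})\le\|\theta-\theta'\|^2/s^2$.

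Fix $t\ge t_0:=\lceil ms^2/D^2\rceil$. Split the cube into congruent subcubes of side $\iota\in[s/(2\sqrt t),s/\sqrt t]$, and condition on the subcube containing $\theta$. The mutual information between $\theta$ and $x_t$ is then at most $tm\iota^2/s^2\le m$.

A ball of radius $c_1\iota\sqrt m$ covers at most a fraction $(c_1\sqrt{2\pi e})^m$ of the subcube. Take $c_1=e^{-32}/\sqrt{2\pi e}$. Apply the first inequality in (8) to the joint law of $(\theta,x_t)$ and the product of its marginals, then average over subcubes:
$$\mathbb P\Big(\|x_t-\theta\|^2\le\frac{c_1^2ms^2}{4t}\Big)\le\frac{m+\log2}{32m}\le\frac1{16}.$$
By Markov's inequality, with probability at least $7/8$ the rounds in which this event occurs carry at most half of $\sum_{t=t_0}^T1/t$. If $T\ge t_0^2$, we then have
$$\sum_t\|x_t-\theta\|^2\ge\frac{c_1^2ms^2}{16}\log T .$$

We apply this twice. In both cases $t_0\le2\chi$, so $T\ge t_0^2$.

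- Use Type I with $m=\lfloor\tau^2/\sigma^2\rfloor$, noise $N(0,\sigma^2I_m)$ and $s=\sigma/\alpha$. Then $R_T\ge c\tau^2\log T/\alpha$ with probability at least $7/8$.
- Use Type II with $m=1$ and $z_t=\pm ae_1$. Both outcomes have probability in $[1/4,3/4]$, so bounding KL by the chi-square divergence allows $s=a/2$. By (9), once $T$ exceeds an absolute constant, $R_T\ge cG^2\log T/\alpha$ with probability at least $3/4$.

Each probability bound holds on average over $\theta$, and hence for some fixed $\theta$.

**Step 2: the term $\sigma^2L/\alpha$.** Use Type I with $\theta_\pm=\pm\frac D2e_1$ and noise $N(0,\sigma^2)e_1$. Let $n=1+\lfloor\sigma^2L/(2\alpha^2D^2)\rfloor\le T$. The decisions $x_1,\dots,x_n$ depend on $n-1$ observations, so their two laws have divergence at most $L/4$.

Let $A=\{\sum_{t\le n}\|x_t-\theta_+\|^2\ge nD^2/4\}$. On $A^c$, the same inequality holds with $\theta_-$. By (8), one of $P_+(A)$ and $P_-(A^c)$ exceeds $\delta$. In that environment, with probability greater than $\delta$,
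$$R_T\ge\alpha nD^2/8\ge\sigma^2L/(16\alpha).$$

All environments in Steps 1 and 2 satisfy both Assumptions 3 and 4. This proves the bound on $Q_{\rm sg}$ and gives the first two terms for $Q_{\rm var}$.

**Step 3: the heavy-tail term.** If $\sigma^2>\alpha GD/8$, Step 2 already gives $Q_{\rm var}\ge GDL/128$. Otherwise set
$$p_0=\frac{4\sigma^2}{G^2},\qquad p_1=p_0+\frac{\alpha D}{G}\le\frac{3\alpha D}{2G}\le\frac34,\qquad\kappa=\log\frac{p_1}{p_0}=\log\Big(1+\frac{\alpha GD}{4\sigma^2}\Big)\ge1 .$$
Let $z_t=a(\beta_t-p_0)e_1$, where the $\beta_t$ are i.i.d. Bernoulli variables.

- Environment 0 is of Type I with parameter $p_0$. It has $\theta=0$ and noise variance at most $\alpha^2a^2p_0=\sigma^2$.
- Environment 1 is of Type II with parameter $p_1$. It has $\theta=\frac D2e_1$.

Let $n=1+\lfloor L/(8p_1\kappa)\rfloor$, so that $GL/(12\alpha D\kappa)\le n\le T$. One observation has divergence at most $p_1\kappa$. Hence the laws of $(x_1,\dots,x_n)$ satisfy $\mathrm{KL}(P_1\|P_0)\le L/8$.

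Put $A=\{\sum_{t\le n}\|x_t\|^2\ge nD^2/16\}$. On $A^c$ we have $\sum_{t\le n}\|x_t-\frac D2e_1\|^2\ge nD^2/16$.

If $P_1(A)>1/2$, then (8) gives $P_0(A)\ge\frac14e^{-L/4}>\delta$. On $A$, the regret in environment 0 is at least $\alpha nD^2/32$.

If $P_1(A)\le1/2$, then by (9) the regret in environment 1 is at least $\alpha nD^2/64-5\alpha a^2$ with probability at least $3/8$.

The learner was arbitrary, so
$$Q_{\rm var}\ge\frac{GDL}{768\kappa}-\frac{5G^2}{4\alpha}.$$
Step 1 shows $G^2/\alpha\le CQ_{\rm var}$, and therefore $Q_{\rm var}\ge cGDL/\kappa$. Finally, $\kappa\le\log(e+\alpha GD/\sigma^2)$. Averaging the lower bounds of the three steps completes the proof. ∎

## Appendix D. Proof of Theorem 3

**The algorithm.** Put $\ell=\log(8T/\delta)$, $N=\lceil\log_4T\rceil$ and $b_j=4^jGD$. For $j=0,\dots,N$, run a unit-weight filter with parameter $b_j$ on the common sequence $(x_t,g_t)$. A superscript $j$ marks its variables.

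Let $J_t$ be the least $j\in\{0,\dots,N+1\}$ such that $S_t^i\le4\ell$ for all $i$ with $j\le i\le N$. The sequence $J_t$ is nondecreasing. With the convention $a_t^{N+1}=0$, update
$$x_{t+1}=\Pi_{\mathcal K}\Big(x_t-\frac2{\alpha t}a_t^{J_t}g_t\Big).$$

**A reference filter.** Let $j_*$ be the least $j\ge0$ with $\alpha b_j\ge512\sigma^2+8\tau^2\Lambda_T/\ell$, and write $b_*=b_{j_*}$. Then
$$\ell b_*\le C\big(GD\ell+(\sigma^2\ell+\tau^2\Lambda_T)/\alpha\big).$$
Since $GD\le2G^2/\alpha$ and $\sigma\le\tau$, it suffices to prove $R_T\le34G^2\Lambda_T/\alpha+C\ell b_*$. If $j_*>N$, this follows from $R_T\le GDT\le b_*$. Assume therefore that $j_*\le N$.

Every filter has $\Xi_T^j\le\log(1+2T)\le\ell$. Apply Lemma 5 with $K=1$ and with $\ell$ in place of $L$. With probability at least $1-(N+2)e^{-\ell}\ge1-\delta$,
$$S_T^j\le4\ell\quad\text{for }j_*\le j\le N,\qquad M_T^{j_*}\le6b_*\ell .$$
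Work on this event, where $J_T\le j_*$. Fix $u\in\mathcal K$, write $V=V_T(u)$, and decompose
$$\mu_t=(\mu_t-a_t^{j_*}g_t)+a_t^{J_t}g_t+(a_t^{j_*}-a_t^{J_t})g_t .$$
We bound the contribution of each part to $\sum_t\langle\mu_t,x_t-u\rangle$.

**First part.** By Lemma 2, it contributes at most $\frac\alpha8V+32G^2\Lambda_T/\alpha+35\ell b_*$.

**Second part.** The proof of (6), with Lemma 1(b) applied to filter $J_t$ in round $t$, gives the bound
$$\frac\alpha4V+\frac{2G^2}{\alpha}\Lambda_T+\sum_tb_{J_t}X_t^{J_t}.$$
At the last round with $J_t=j$, we have $S_t^j\le4\ell$. The final sum is therefore at most $4\ell\sum_{j\le j_*}b_j\le6\ell b_*$.

**Third part.** We have $a_t^{j_*}-a_t^{J_t}=\sum_{j=J_t}^{j_*-1}(a_t^{j+1}-a_t^j)$. The contribution is thus at most
$$\sum_{j<j_*}\sum_{t\in\mathcal T_j}|\langle g_t,x_t-u\rangle|,\qquad\mathcal T_j=\{t:J_t\le j,\ a_t^j\ne a_t^{j+1}\}.$$
At the last round with $J_t\le j$, filters $j$ and $j+1$ have each rejected at most $4\ell$ gradients. Hence $|\mathcal T_j|\le8\ell$.

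Each $t\in\mathcal T_j$ is accepted by one filter $i\in\{j,j+1\}$, and $|\langle g_t,x_t-u\rangle|\le GD+|\langle h_t^i,x_t-u\rangle|$. Cauchy–Schwarz and Lemma 1(a) give
$$\sum_{t\in\mathcal T_j}|\langle g_t,x_t-u\rangle|\le8\ell GD+\sqrt{16\ell\,(\alpha b_{j+1}V+b_{j+1}^2)}\le4\sqrt{\ell\alpha b_{j+1}V}+6\ell b_{j+1}.$$
The sum over $j<j_*$ is at most $8\sqrt{\ell\alpha b_*V}+8\ell b_*\le\frac\alpha8V+136\ell b_*$.

The three multiples of $V$ add up to $\frac\alpha2V$, which Assumption 1 cancels. Hence $R_T\le34G^2\Lambda_T/\alpha+177\ell b_*$. ∎

## Appendix E. Proofs of the Corollaries

### E.1 Proof of Corollary 1

We use the estimator of [25, 26]. Translate $\mathcal K$ so that it contains the ball of radius $r_0>0$ about the origin. Put $\mathcal K'=(1-1/T)\mathcal K$ and $\epsilon=r_0/(2T)$. For $x_t\in\mathcal K'$, draw $\omega_t$ uniformly from the unit sphere and play $y_t^\pm=x_t\pm\epsilon\omega_t\in\mathcal K$. Set
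$$g_t=d\,\varphi_t(\omega_t)\,\omega_t,\qquad\varphi_t(\omega)=\frac{f_t(x_t+\epsilon\omega)-f_t(x_t-\epsilon\omega)}{2\epsilon}.$$
Let $\hat f_t(x)$ be the average of $f_t$ over the ball of radius $\epsilon$ about $x$. It satisfies Assumptions 1–2 on $\mathcal K'$, and the divergence theorem gives $\mathbb E_{t-1}g_t=\nabla\hat f_t(x_t)$.

The function $\varphi_t$ is odd and $G$-Lipschitz on the sphere. By Lévy's concentration inequality, a mean-zero $G$-Lipschitz function on the sphere has fourth moment at most $CG^4/d^2$ (see [26]). For a unit vector $v$, we also have $\mathbb E\langle\omega_t,v\rangle^4\le3/d^2$. Cauchy–Schwarz gives $\mathbb E_{t-1}\langle g_t,v\rangle^2\le CG^2$.

Assumption 3 therefore holds with $\sigma^2=CG^2$ and $\tau^2=d\sigma^2$. Apply (2) to the losses $\hat f_t$ on $\mathcal K'$. For $u\in\mathcal K$,
$$f_t(y_t^\pm)\le\hat f_t(x_t)+2G\epsilon,\qquad\hat f_t\big((1-1/T)u\big)\le f_t(u)+G\epsilon+GD/T .$$
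Returning to the original losses costs at most $3G\epsilon T+GD\le2GD\le4G^2/\alpha$. ∎

### E.2 Proof of Corollary 2

We prove a weighted statement. Fix $T$ and $k\ge\tau^2\Lambda_T/\sigma^2+L$, and put
$$\vartheta=k/T,\qquad b=\max\{GD,\ 2^{20}\sigma^2\vartheta^{1-2/p}/\alpha\}.$$
We claim that with probability at least $1-\delta$,
$$R_T^w\le34G^2\Lambda_T/\alpha+62\,bk .\tag{10}$$
Corollary 2 is the case of unit weights.

The choice of $b$ ensures, for all $z\ge0$,
$$(\sigma^2z/\rho)^{p/2}\le2^{-10}\vartheta^{1-p/2}z^{p/2}\le2^{-10}(z+\vartheta).\tag{11}$$

For a predictable $A\succeq0$ and a standard Gaussian vector $\gamma$,
$$\mathbb E_{t-1}\|\xi_t\|_A^p=\frac{\mathbb E_\gamma\mathbb E_{t-1}|\langle\xi_t,A^{1/2}\gamma\rangle|^p}{\mathbb E|\gamma_1|^p}\le2\sigma^p(\operatorname{tr}A)^{p/2}.$$
Take $A=P_t-\pi_tI$. Use Lemma 1(b), the bound $\min\{y,1\}\le y^{p/2}$, subadditivity of $y^{p/2}$, and (11):
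$$\mathbb E_{t-1}X_t\le2\Big(\frac{\tau^2w_t\pi_t}{\rho}\Big)^{p/2}+4\Big(\frac{\sigma^2\Delta_t}{\rho}\Big)^{p/2}\le\frac{\tau^2w_t\pi_t/\sigma^2+\vartheta}{512}+\frac{\Delta_t+\vartheta}{256}.$$
Lemma 4 applies with $K=1$ and $\sum_{t\le T}r_t\le k$. Thus $S_T-\Xi_T/64\le6k$ with probability at least $1-\delta/2$.

Next put $y=Y_t/(6b)$ and $\bar y=\operatorname{cl}(Y_t)/(6b)$. Then $e^{\bar y}\le1+\bar y+\bar y^2\le1+y+2|y|^p$. Applying (11) with $z=\alpha w_t\|v_t\|^2/(36b)$ gives
$$\log\mathbb E_{t-1}e^{\bar y}\le2(\sigma^2z/\rho)^{p/2}\le\frac1{6b}\cdot\frac\alpha{16}w_t\|v_t\|^2+\vartheta .$$
By (V), $M_T\le6b(k+L)\le12bk$ with probability at least $1-\delta/2$. Lemma 3 and $k\ge\log2$ give (10). ∎

### E.3 Proof of Corollary 3

We combine linear weights [24] with restarts on shrinking balls [12, 23]. Let $x^\star$ minimize $F$ on $\mathcal K$, and let $\varepsilon$ be the claimed bound without the factor $C$.

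Consider $n$ rounds on a compact convex subset of $\mathcal K$ that contains $x^\star$ and has diameter at most $D'$. With $w_t=t/n$, we have $W_n\ge n/2$ and $\Lambda_n\le2$. Put $k'=2\tau^2/\sigma^2+\log(2/\delta')$. By (10) and Jensen's inequality, with probability at least $1-\delta'$ the weighted average of the iterates has error at most
$$C\Big[\frac{G^2}{\alpha n}+\frac{GD'k'}{n}+\frac{\sigma^2}{\alpha}\Big(\frac{k'}n\Big)^{2-2/p}\Big]\le\frac{\alpha D'^2}{128}+\frac {C'}\alpha\Big[\frac{G^2}{n}+\frac{G^2k'^2}{n^2}+\sigma^2\Big(\frac{k'}n\Big)^{2-2/p}\Big],\tag{12}$$
where $C'$ is an absolute constant.

Let $J=\lfloor\log_2T\rfloor$, and run stages in the order $j=J,J-1,\dots,1$. Stage $j$ has length $n_j=\lfloor T2^{-j}\rfloor\ge T2^{-j-1}$ and failure probability $\delta2^{-j}$. Its value of $k'$ is at most $3jk$. The last term of (12) is therefore at most $C_1j^24^j\varepsilon$ for an absolute constant $C_1$. Define
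$$E_{J+1}=2G^2/\alpha,\qquad E_j=E_{j+1}/16+C_1j^24^j\varepsilon .$$

Any initial point has error at most $GD\le E_{J+1}$. Stage $j$ runs on the intersection of $\mathcal K$ with the ball of radius $\sqrt{2E_{j+1}/\alpha}$ about the previous output. If that output has error at most $E_{j+1}$, strong convexity places $x^\star$ in the ball. Taking $D'^2=8E_{j+1}/\alpha$ in (12), the new output has error at most $E_j$ with conditional probability at least $1-\delta2^{-j}$.

The stages use at most $T$ gradients, and all succeed with probability at least $1-\delta$. The final error is then at most
$$E_1=16^{-J}E_{J+1}+C_1\varepsilon\sum_{j=1}^J16^{1-j}j^24^j\le C\varepsilon .\qquad∎$$
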